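\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}

\title{A short proof of Cram\'er type moderate deviations\\ for trimmed $L$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
{\small We give a short proof of Gribkova's theorem on Cram\'er type moderate deviations for heavily trimmed $L$-statistics, under its original assumptions. One deterministic inequality compares the statistic with a mean of bounded i.i.d.\ variables. The theorem then follows from Cram\'er's theorem for such means and the Dvoretzky--Kiefer--Wolfowitz inequality. The same proof yields Gribkova's large deviation theorem. We also show that normalization by the exact variance requires an additional condition on the weights.}

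\section{Introduction and main results}

A Cram\'er type theorem says that the normal approximation to a tail probability has vanishing relative error on a growing interval. For sums of independent variables this is classical; see \citet{petrov}. For $L$-statistics with a smooth weight function on $(0,1)$, such theorems were obtained by \citet{vv}, through a reduction to $U$-statistics, and by \citet{bz} and \citet{al}. \citet{ikl} treated $L$-statistics by strong approximation of the empirical process.

Trimming makes the weight function discontinuous. This case was studied by \citet{cvv} and, under much weaker smoothness assumptions, by \citet{gLD} for large deviations and \citet{gMD} for moderate deviations. The main theorem of the last paper is our subject.

The only earlier proof of that theorem known to us is the original one. It passes to a non-trimmed $L$-statistic of Winsorized observations, using a representation established by a case analysis in \citet{gLD}, and applies the theorem of Vandemaele and Veraverbeke to it. Five remainder terms are then estimated with exponential inequalities for binomial variables and uniform order statistics. For trimmed means, \citet{gTM} gives a related argument in which the approximating statistic is an i.i.d.\ sum.

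In this article we compare the trimmed statistic directly with its linear part, in the manner of \citet{boos}. The whole error is bounded, sample by sample, in terms of the Kolmogorov distance between the empirical and the true distribution function. Thus only one exceptional event occurs, and no result on $L$-statistics, $U$-statistics or the distribution of order statistics is needed.

Let $X_1,X_2,\dots$ be i.i.d.\ real random variables with distribution function $F$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics of the first $n$ of them and $F_n$ for their empirical distribution function. Put $\xi_u=F^{-1}(u)=\inf\{y:F(y)\ge u\}$, and define $F_n^{-1}$ likewise. The trimmed $L$-statistic is
\[
L_n=\frac1n\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},
\]
with real weights $c_{i,n}$ and integers $0\le k_n<n-m_n\le n$. The trimming is heavy:
\[
\alpha_n=k_n/n\to\alpha,\qquad \beta_n=m_n/n\to\beta,\qquad 0<\alpha<1-\beta<1 .
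\]
Let $J$ be a function on an open set $I$ with $[\alpha,1-\beta]\subset I\subseteq(0,1)$. For large $n$ set $c^0_{i,n}=n\int_{(i-1)/n}^{i/n}J(u)\,du$ and
\[
L_n^0=\frac1n\sum_{i=k_n+1}^{n-m_n}c^0_{i,n}X_{i:n}=\int_{\alpha_n}^{1-\beta_n}J(u)F_n^{-1}(u)\,du,
\qquad
\mu_n=\int_{\alpha_n}^{1-\beta_n}J(u)F^{-1}(u)\,du .
\]
The deviations of the trimming fractions and of the weights are measured by
\[
\rho_n=|\alpha_n-\alpha|\vee|\beta_n-\beta|,\qquad
d_n=\frac1n\sum_{i=k_n+1}^{n-m_n}|c_{i,n}-c^0_{i,n}| .
\]
In this notation, the assumptions of \citet{gMD} are as follows.

\smallskip\noindent{\bf (i)} {\it There is $C\ge0$ such that $|J(u)-J(v)|\le C|u-v|$ for all $u,v\in I$.}

\smallskip\noindent{\bf (ii)} {\it There is $\eps>0$ such that, for $p\in\{\alpha,1-\beta\}$ and every $t\in\mathbb R$,}
\[
F^{-1}\bigl(p+t\sqrt{(\log n)/n}\bigr)-F^{-1}(p)=O\bigl((\log n)^{-1-\eps}\bigr).
\]

\noindent{\bf (iii)} $\rho_n=O\bigl(\sqrt{(\log n)/n}\bigr)$.

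\smallskip\noindent{\bf (iv)} {\it There is $\teps>0$ such that $\sqrt n\,d_n=O\bigl((\log n)^{-1/2-\teps}\bigr)$.}

\smallskip
As in that paper, we always suppose that
\begin{equation}\label{sigma}
\sigma^2=\int_{[\alpha,1-\beta)}\int_{[\alpha,1-\beta)}J(u)J(v)(u\wedge v-uv)\,dF^{-1}(u)\,dF^{-1}(v)>0 .
\end{equation}
Let $T_n=\sqrt n(L_n-\mu_n)/\sigma$. We write $\Phi$ for the standard normal distribution function and $\Pb=1-\Phi$.

\begin{theorem}[\citealp{gMD}, Theorem 1.1]\label{main}
Assume {\bf (i)--(iv)}. For every $c>0$ and $A>0$,
\begin{equation}\label{tails}
\PP\{T_n>x\}=\Pb(x)(1+o(1)),\qquad \PP\{T_n\le -x\}=\Phi(-x)(1+o(1))
\end{equation}
as $n\to\infty$, uniformly for $-A\le x\le c\sqrt{\log n}$.
\end{theorem}

The complete proof consists of Section~\ref{approx} and the first proof in Section~\ref{proofs}. The remaining results are by-products. To state them, put
\[
\omega(r)=(\xi_{\alpha+r}-\xi_{\alpha-r})+(\xi_{1-\beta+r}-\xi_{1-\beta-r}),\qquad 0\le r<\alpha\wedge\beta .
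\]
This function is nondecreasing.

\begin{theorem}\label{general}
Assume {\bf (i)}, and let $z_n\to\infty$ be such that
\begin{equation}\label{eta}
\eta_n:=\frac{z_n^3}{\sqrt n}+z_n^2\,\omega\Bigl(\rho_n+\frac{z_n}{\sqrt n}\Bigr)+z_n\sqrt n\,d_n\longrightarrow0 .
\end{equation}
Then \eqref{tails} holds uniformly for $x\le z_n$.
\end{theorem}

\begin{corollary}[\citealp{gLD}, Theorem 1.1]\label{large}
Assume {\bf (i)}. Let $F^{-1}$ be H\"older continuous of order $\kappa\in(0,1]$ near $\alpha$ and $1-\beta$, and let $\rho_n=O(n^{-1/(2+\kappa)})$ and $nd_n=O(n^{1/(2+\kappa)})$. Then, for every sequence $a_n\to0$, \eqref{tails} holds uniformly for $x\le a_nn^{\kappa/(4+2\kappa)}$.
\end{corollary}

Our last statement concerns normalization by the exact variance.

\begin{theorem}\label{variance}
Assume {\bf (i)--(iv)} and $\EE|X_1|^\gamma<\infty$ for some $\gamma>0$. Then
\begin{equation}\label{lambda}
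\lambda_n:=\sigma^{-1}\sqrt{n\Var(L_n)}=1+O\bigl((\log n)^{-1-\eps}+(\log n)^{-1/2-\teps}\bigr).
\end{equation}
If $\teps>1/2$, in particular if $L_n=L_n^0$, then Theorem~\ref{main} also holds with $(L_n-\mu_n)/\sqrt{\Var(L_n)}$ in place of $T_n$.
\end{theorem}

Theorem 1.2 in the arXiv version of \citet{gMD} asserts the last conclusion for every $\teps>0$, with the error term $O((\log n)^{-1-2(\eps\wedge\teps)})$ in \eqref{lambda}. Remark~\ref{example} gives a counterexample to both assertions and shows that the threshold $1/2$ is exact. Theorem~\ref{main} is not affected.

\section{Stochastic approximation for $L_n$}\label{approx}

Assume {\bf (i)}. Let $M=\sup_I|J|<\infty$, and fix $r_0>0$ with $[\alpha-r_0,1-\beta+r_0]\subset I$. Let $J_0$ equal $J$ on $[\alpha,1-\beta)$ and zero elsewhere. Define
\[
Y_i=\int_{\mathbb R}J_0(F(y))\bigl(F(y)-\ind\{X_i\le y\}\bigr)\,dy,\qquad S_n=\frac1n\sum_{i=1}^nY_i .
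\]
Since $\xi_u\le y$ is equivalent to $u\le F(y)$, we have
\begin{equation}\label{level}
\{y:a\le F(y)<b\}=[\xi_a,\xi_b),\qquad 0<a\le b<1 .
\end{equation}
Thus the $Y_i$ are i.i.d., centered, and bounded in absolute value by $M(\xi_{1-\beta}-\xi_\alpha)$. By \eqref{level}, the image of Lebesgue measure under $F$ coincides with $dF^{-1}$ on $(0,1)$. Fubini's theorem and \eqref{sigma} therefore give
\[
\EE Y_1^2=\iint J_0(F(y))J_0(F(s))\bigl(F(y)\wedge F(s)-F(y)F(s)\bigr)\,dy\,ds=\sigma^2 .
\]
Put $D_n=\sup_y|F_n(y)-F(y)|$.

\begin{lemma}\label{lemma}
There is a constant $K>0$, depending neither on $n$ nor on the sample, such that whenever $\rho_n+D_n\le r_0$,
\[
|L_n-\mu_n-S_n|\le K\bigl[D_n^2+D_n\,\omega(\rho_n+D_n)+d_n\bigr].
\]
\end{lemma}

\noindent{\bf Proof.}
Let $J_n$ equal $J$ on $[\alpha_n,1-\beta_n)$ and zero elsewhere. For $0<u<1$,
\[
F_n^{-1}(u)-F^{-1}(u)=\int_{\mathbb R}\bigl(\ind\{F_n(y)<u\}-\ind\{F(y)<u\}\bigr)\,dy .
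\]
Multiply by $J_n(u)$ and integrate in $u$. The integrand is bounded and has bounded support, so the integrals may be interchanged. Subtracting $S_n=\int J_0(F(y))(F(y)-F_n(y))\,dy$, we obtain
\begin{equation}\label{identity}
L_n^0-\mu_n-S_n=\int_{\mathbb R}\int_{F_n(y)}^{F(y)}\bigl[J_n(u)-J_0(F(y))\bigr]\,du\,dy,
\end{equation}
where the inner integral is oriented.

Let $r=\rho_n+D_n$ and $W=[\alpha-r,\alpha+r)\cup[1-\beta-r,1-\beta+r)$, and suppose that $|u-v|\le D_n$. Then $v<\alpha-r$ implies $u<\alpha_n$, and $v\ge\alpha+r$ implies $u\ge\alpha_n$. The same holds with $1-\beta$, $1-\beta_n$ in place of $\alpha$, $\alpha_n$. So for $v\notin W$, the difference $J_n(u)-J_0(v)$ equals $J(u)-J(v)$ if $v\in[\alpha,1-\beta)$, and vanishes otherwise. Hence, whether or not $v\in W$,
\[
|J_n(u)-J_0(v)|\le CD_n\ind_{[\alpha,1-\beta)}(v)+2M\,\ind_W(v).
\]
Insert this in \eqref{identity} with $v=F(y)$. The inner interval has length at most $D_n$, so \eqref{level} yields
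\begin{equation}\label{first}
|L_n^0-\mu_n-S_n|\le C(\xi_{1-\beta}-\xi_\alpha)D_n^2+2MD_n\,\omega(r).
\end{equation}

Finally, $F-D_n\le F_n\le F+D_n$ shows that $X_{i:n}=F_n^{-1}(i/n)$ lies between $\xi_{i/n-D_n}$ and $\xi_{i/n+D_n}$ for $k_n<i\le n-m_n$. These order statistics therefore belong to $[\xi_{\alpha-r_0},\xi_{1-\beta+r_0}]$, and
\[
|L_n-L_n^0|\le\bigl(|\xi_{\alpha-r_0}|\vee|\xi_{1-\beta+r_0}|\bigr)\,d_n .
\]
Adding this to \eqref{first} proves the lemma. $\square$

\begin{remark}{\em
The linear term $S_n$ and identities such as \eqref{identity} are classical; see \citet{boos}, who differentiates $L$-functionals with respect to supremum type norms, and \citet[Chapter 8]{serfling}. The same linearization is used by \citet{cs} for Berry--Esseen bounds with Lipschitz weights, and by \citet{gz} for moderate deviations on the logarithmic scale. The separation of $L_n-L_n^0$ and the Slutsky type inequality \eqref{sandwich} below are standard, and both appear in \citet{gMD}. Our contribution is the observation that the single bound \eqref{first} absorbs both the jumps of the weight function and the movement of the trimming points, and is accurate enough for the full theorem.}
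\end{remark}

\section{Proofs}\label{proofs}

We use two classical results.

\smallskip\noindent{\it Cram\'er's theorem} \citep[Chapter VIII, \S2]{petrov}. If $Y_1,Y_2,\dots$ are bounded i.i.d.\ variables with mean $0$ and variance $\sigma^2>0$, and $0<y_n=o(n^{1/6})$, then
\begin{equation}\label{cramer}
\PP\{Y_1+\dots+Y_n>y\sigma\sqrt n\}=\Pb(y)(1+o(1))\quad\text{uniformly for }y\le y_n .
\end{equation}
For $y\le0$ this is just the central limit theorem.

\smallskip\noindent{\it The Dvoretzky--Kiefer--Wolfowitz inequality} \citep{dkw,massart}. For every $F$, $n$ and $z>0$,
\begin{equation}\label{DKW}
\PP\{\sqrt n\,D_n>z\}\le2e^{-2z^2}.
\end{equation}

\medskip\noindent{\bf Proof of Theorems~\ref{main} and~\ref{general}.}
In the setting of Theorem~\ref{main}, take $z_n=c\sqrt{\log n}$. By {\bf (iii)}, $\rho_n+z_n/\sqrt n\le t\sqrt{(\log n)/n}$ for some fixed $t$ and all large $n$. Condition {\bf (ii)} at $\pm t$ shows that the second term of $\eta_n$ is $O((\log n)^{-\eps})$. By {\bf (iv)}, the third is $O((\log n)^{-\teps})$. Thus \eqref{eta} holds, and it suffices to prove Theorem~\ref{general}.

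Let $Z_n=\sqrt n\,S_n/\sigma$ and $\delta_n=2K\eta_n/(\sigma z_n)$. By \eqref{eta}, $z_n=o(n^{1/6})$ and $z_n\delta_n\to0$. For large $n$, Lemma~\ref{lemma} gives $|T_n-Z_n|<\delta_n$ on the event $\{\sqrt n\,D_n\le z_n\}$. Hence, by \eqref{DKW},
\begin{equation}\label{sandwich}
\begin{split}
\PP\{Z_n>x+\delta_n\}-2e^{-2z_n^2}&\le\PP\{T_n>x\}\\
&\le\PP\{T_n\ge x\}\le\PP\{Z_n>x-\delta_n\}+2e^{-2z_n^2}.
\end{split}
\end{equation}
By \eqref{cramer}, $\PP\{Z_n>x\pm\delta_n\}=\Pb(x\pm\delta_n)(1+o(1))$ uniformly for $x\le z_n$.

Now recall that $\Pb(y)\sim\Phi'(y)/y$ as $y\to\infty$. It follows that the derivative of $\log\Pb$ is $O(z_n)$ on $(-\infty,z_n+1]$, so that
\begin{equation}\label{shift}
\Pb(x+h)=\Pb(x)\,e^{O(z_n|h|)}\quad\text{uniformly for }x\le z_n,\ |h|\le1 .
\end{equation}
It also follows that $e^{-2z_n^2}=o(\Pb(z_n))$. Since $z_n\delta_n\to0$ and $\Pb(z_n)\le\Pb(x)$, both ends of \eqref{sandwich} equal $\Pb(x)(1+o(1))$ uniformly for $x\le z_n$. This is the first relation in \eqref{tails}. The same argument for $-T_n$ and $-Z_n$ gives the second, because $\PP\{T_n\le-x\}=\PP\{-T_n\ge x\}$. $\square$

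\medskip\noindent{\bf Proof of Corollary~\ref{large}.}
Enlarging $a_n$ if necessary, we may assume that $z_n=a_nn^{\kappa/(4+2\kappa)}\to\infty$. We have $z_n\le a_nn^{1/6}$ and $z_n/\sqrt n=a_nn^{-1/(2+\kappa)}$. The three terms of $\eta_n$ are therefore $O(a_n^3)$, $O(a_n^2)$ and $O(a_n)$, and Theorem~\ref{general} applies. $\square$

\medskip\noindent{\bf Proof of Theorem~\ref{variance}.}
Let $R_n=L_n-\mu_n-S_n$, and write $\|\cdot\|_p$ for the norm in $L^p(\PP)$. We first check that $\|R_n\|_4=O(1)$. We have $|R_n|\le(M+d_n)H_n+O(1)$, where $H_n=|X_{k_n+1:n}|\vee|X_{n-m_n:n}|$. Put $\theta=(\alpha\wedge\beta)/2$ and $\ell=\lceil\theta n\rceil$, and define $b$ by $b^\gamma=2^{1/\theta}\EE|X_1|^\gamma$. For large $n$, the event $\{H_n>t\}$ forces at least $\ell$ of $|X_1|,\dots,|X_n|$ to exceed $t$. Hence
\[
\PP\{H_n>t\}\le2^n\bigl(t^{-\gamma}\EE|X_1|^\gamma\bigr)^\ell\le(b/t)^{\gamma\ell}\le(b/t)^5,\qquad t\ge b,
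\]
which gives the required bound.

Let $\mathcal E=\{\sqrt n\,D_n\le2\sqrt{\log n}\}$. By \eqref{DKW}, $\PP(\mathcal E^c)\le2n^{-8}$ and $n\EE D_n^2\le\int_0^\infty2e^{-2s}\,ds=1$. On $\mathcal E$, conditions {\bf (ii)} and {\bf (iii)} give $\omega(\rho_n+D_n)=O((\log n)^{-1-\eps})$. Using Lemma~\ref{lemma} on $\mathcal E$ and the Cauchy--Schwarz inequality on $\mathcal E^c$, we get
\[
\sqrt n\,\|R_n\|_2=O\Bigl(\frac{\log n}{\sqrt n}+(\log n)^{-1-\eps}+\sqrt n\,d_n+\sqrt n\,\|R_n\|_4\,\PP(\mathcal E^c)^{1/4}\Bigr).
\]
Since $\Var(S_n)=\sigma^2/n$, we have $|\lambda_n-1|\le\sqrt n\,\|R_n\|_2/\sigma$, and \eqref{lambda} follows from {\bf (iv)}.

If $\teps>1/2$, then $\lambda_nx-x=o((\log n)^{-1/2})$ uniformly for $-A\le x\le c\sqrt{\log n}$. Apply Theorem~\ref{main}, with $2A$ and $2c$, at the point $\lambda_nx$, and then use \eqref{shift}. $\square$

\begin{remark}\label{example}{\em
The condition $\teps>1/2$ cannot be relaxed. Let $X_i=\pm1$ with equal probabilities, $J\equiv1$, $\alpha=\beta=1/4$ and $k_n=m_n=\lfloor n/4\rfloor$. Then $\mu_n=0$, $\sigma=1$ and $Z_n=n^{-1/2}\sum_{i=1}^nX_i$. Fix $0<\teps\le1/2$ and put $b_n=(\log n)^{-1/2-\teps}$. Take all weights equal to $1$, except that $c_{\lceil n/2\rceil,n}=1+b_n\sqrt n$. Conditions {\bf (i)--(iv)} hold, with any $\eps>0$.

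Let $n$ be odd. Outside an event of exponentially small probability, each sign occurs at least $k_n$ times. The trimmed observations then cancel, and
\[
T_n=Z_n+b_n\operatorname{sgn}Z_n .
\]
On the exceptional event both sides are $O(\sqrt n)$. Since $\EE|Z_n|\to\sqrt{2/\pi}$, we obtain
\[
\lambda_n^2=1+2b_n\bigl(\sqrt{2/\pi}+o(1)\bigr).
\]
So the second error term in \eqref{lambda} is attained. At $x=\sqrt{\log n}$, Theorem~\ref{main} gives
\[
\frac{\PP\{L_n-\mu_n>x\sqrt{\Var(L_n)}\}}{\Pb(x)}\sim\frac{\Pb(\lambda_nx)}{\Pb(x)}
=\exp\Bigl\{-\bigl(\sqrt{2/\pi}+o(1)\bigr)(\log n)^{1/2-\teps}\Bigr\},
\]
which does not tend to $1$. The gap in the proof of Theorem 1.2 of \citet{gMD} lies in the covariance term: the estimates there bound it only by the square root of the claimed rate.}
\end{remark}

\end{document}
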